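# Ergodicity of hierarchical reinforced urn processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixtures of Markov chains; Hoppe's urn; Geometric ergodicity; Loop erasure; Infinite hidden Markov models

**Abstract.** Fortini and Petrone (2012) showed that hierarchical Hoppe urn processes are mixtures of recurrent Markov chains. We prove that these chains are almost surely geometrically ergodic, and are not uniformly ergodic when there are infinitely many colors. More generally, for independent exchangeable urns with a given irreducible mean matrix, we find necessary and sufficient conditions for every choice of the urns to give positive recurrent, or geometrically recurrent, chains. For the infinite hidden Markov model with a diffuse base measure, we determine the doubly exponential decay rate of the stationary probabilities and of the eigenvalues. Its sticky version is positive recurrent but not geometrically ergodic.

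## 1. Introduction

In this paper we study the long-run behavior of the Markov chains selected by a reinforced urn process (RUP). RUPs were introduced by Muliere et al. (2000). Fortini and Petrone (2012) extended them to countably many, possibly unknown, colors. Their main result (Propositions 3–5) represents the hierarchical Hoppe RUP as a mixture of recurrent Markov chains, under the hierarchical Dirichlet prior of Teh et al. (2006). This process is the state sequence of the infinite hidden Markov model (iHMM; Beal et al., 2002).

On an infinite state space, recurrence does not imply that a stationary distribution exists, and it gives no rate of convergence. Averaging return times over the prior does not settle these questions, because the average can be infinite (Section 4.1). Fortini and Petrone (2017) later gave predictive conditions for recurrence. Bacallado et al. (2013) and Palla et al. (2014) constructed priors on reversible chains, for which an invariant measure can be read from the edge weights; the iHMM has no such structure. Hoppe RUPs are also random walks in Dirichlet environment (Enriquez and Sabot, 2002), whose recurrence has been studied mainly on lattices and trees; see Sabot and Tournier (2017). We know of no earlier proof that the iHMM is positive recurrent.

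Our first aim is a criterion that applies to arbitrary independent exchangeable urns. Let $M$ be the matrix of their color distributions, assumed irreducible, and let
$$S(r)=\sum_C r^{|C|}M(C),$$
where the sum is over simple cycles, $|C|$ is the length of $C$, and $M(C)$ is the product of the entries along $C$. We prove that all such urn schemes give positive recurrent chains if and only if $M$ is positive recurrent and $S(1)<\infty$. They all give geometrically recurrent chains if and only if $M$ is geometrically recurrent and $S(r)<\infty$ for some $r>1$. Related in spirit is the work of Savchenko (2023), who connects properties of all deterministic weightings of an infinite digraph with the structure of its cycles.

Our second aim is to sharpen the hierarchical representation. We show that every random stochastic matrix on a countable set with exchangeable rows is almost surely geometrically recurrent. In particular, "recurrent" can be replaced by "geometrically ergodic" in the result of Fortini and Petrone. For a diffuse color distribution and oracle parameter $\gamma$, we further show that the $k$th eigenvalue has modulus $\exp(-e^{k/\gamma+o(k)})$, and that stickiness destroys geometric ergodicity.

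Section 2 collects definitions and known facts. The general criteria are proved in Section 3, and hierarchical processes are treated in Section 4. Section 5 discusses the scope of the results.

## 2. Brief review of urn processes and recurrence

Let $I$ be countable. Attach to each $i\in I$ an urn whose draws are an exchangeable $I$-valued sequence, directed by a random probability measure $\Pi_i=\Pi(i,\cdot)$. The draws are all independent given $\Pi$. When $X_n=i$, let $X_{n+1}$ be the next unused draw from urn $i$. Given $\Pi$, the process $(X_n)$ is a Markov chain with transition matrix $\Pi$, whether or not it is recurrent.

Independent urns correspond to independent rows. The first draw from urn $i$ has law $M_i$, where $M=E\Pi$. We write $\mathcal U(M)$ for the class of random stochastic matrices with independent rows and mean $M$. A *Hoppe RUP* is the case of Dirichlet rows, $\Pi_i\sim DP(\alpha_iM_i)$ with $\alpha_i>0$. In that case $\Pi$ has a.s. the same zeros as $M$.

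In the *hierarchical Hoppe RUP*, each urn starts with $\alpha>0$ black balls and receives its colors from an oracle Hoppe urn, which has $\gamma>0$ black balls and a discrete or diffuse color distribution $q$. Fortini and Petrone (2012, Propositions 3–5) show that it is a mixture of recurrent chains, with
$$p_0\sim DP(\gamma q),\qquad \Pi_i\mid p_0\overset{\text{i.i.d.}}{\sim}DP(\alpha p_0),\quad i\in I, \tag{1}$$
where $I$ is the set of atoms of $p_0$.

We use $P,E$ for the randomness of the urns, and $P_x^A,E_x^A$ for the chain with stochastic matrix $A$ started at $x$. Put
$$\tau_F=\inf\{n\ge1:X_n\in F\},\qquad \sigma=\inf\{n\ge1:X_n\in\{X_0,\dots,X_{n-1}\}\}.$$
We call $A$ *recurrent*, *positive recurrent* or *geometrically recurrent* if there is a finite set $F$ such that, respectively,
$$P_x^A(\tau_F<\infty)=1,\qquad E_x^A\tau_F<\infty,\qquad E_x^Ar^{\tau_F}<\infty$$
for all $x$, where $r>1$ does not depend on $x$. For irreducible $A$ these are the usual notions, and $F$ may be any singleton, after a change of $r$.

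We use two standard facts about an irreducible aperiodic $A$ (Meyn and Tweedie, 2009, Theorems 14.3.7, 15.0.1 and 16.0.1). First, geometric recurrence is equivalent to geometric ergodicity. Second, suppose that $V\ge1$ and $AV$ are finite, and that $AV\le V/2$ outside a finite set. Then $A$ has a stationary distribution $\pi$ with $\pi(V)<\infty$, and for some $K<\infty$ and $\rho<1$,
$$\sum_y|A^n(x,y)-\pi(y)|\,V(y)\le KV(x)\rho^n\qquad\text{for all }x,n. \tag{2}$$

Throughout, $K$ denotes a finite constant that may change from line to line. It does not depend on the running indices. In almost sure statements it may depend on the realized matrix.

## 3. Generalization: arbitrary exchangeable urns

### 3.1. Simple paths and cycles

Let $A$ be a nonnegative matrix. A path $\eta=(\eta_0,\dots,\eta_n)$ has length $n\ge0$ and weight $A(\eta)=\prod_{k=1}^nA(\eta_{k-1},\eta_k)$. It is *simple* if its states are distinct. A *cycle* is a path with $n\ge1$, $\eta_n=\eta_0$ and $\eta_0,\dots,\eta_{n-1}$ distinct, taken up to rotation. Let $s_A(J)$ be the total weight of the cycles contained in $J\subset I$.

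A simple path or a cycle uses each row at most once. Hence, for $\Pi\in\mathcal U(M)$,
$$E\,s_{r\Pi}(I)=S(r),\qquad E\,P_x^\Pi(\sigma>n)=P_x^M(\sigma>n). \tag{3}$$

To pass from simple paths to all paths, we erase loops in chronological order. The product formula in the next proof is classical (Lawler and Limic, 2010, Chapter 9). The induction is of the kind used for the Lovász local lemma (see Scott and Sokal, 2005).

**Lemma 1.** *If $s_A(J)<1$ and $\eta$ is a simple path in $J$, then the paths in $J$ with loop erasure $\eta$ have total weight at most $A(\eta)/(1-s_A(J))$.*

**Proof.** By monotone convergence we may take $J$ finite. Write $s=s_A$. Let $G_J(v)$ be the total weight of the paths in $J$ from $v$ to $v$, including the one of length zero. Cutting a path at its last visits to $\eta_0,\eta_1,\dots$ shows that the weight in the statement equals
$$A(\eta)\prod_{k=0}^nG_{J\setminus\{\eta_0,\dots,\eta_{k-1}\}}(\eta_k).$$
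The lemma therefore follows by telescoping from the inequality
$$G_J(v)\le\frac{1-s(J\setminus\{v\})}{1-s(J)}, \tag{4}$$
applied to $J$ and its subsets.

We prove (4) by induction on $|J|$, so that the lemma is available in $J\setminus\{v\}$. A first-return path at $v$ is either $(v,v)$ or $(v,\omega,v)$, with $\omega$ a path in $J\setminus\{v\}$. Erasing the loops of $\omega$ leaves a cycle through $v$. So the total weight $f$ of the first-return paths satisfies
$$f\le\frac{s(J)-s(J\setminus\{v\})}{1-s(J\setminus\{v\})}<1.$$
Since $G_J(v)=1/(1-f)$, this gives (4). □

Let $W_{A,F}(x)$ be the total weight of the paths from $x$ that avoid $F$ after time zero. Let $U_{A,F}(x)$ be the same sum restricted to simple paths. Lemma 1 gives
$$s_A(F^c)\le\tfrac12\quad\Longrightarrow\quad W_{A,F}(x)\le2U_{A,F}(x)\ \text{ for all }x. \tag{5}$$
For $x\in F$, the lemma is applied after the first step. If $s_A(I)<\infty$, the hypothesis of (5) holds for some finite $F$.

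In the opposite direction we use random successors, as in Wilson (1996). For a substochastic $A$, let $\varphi(i)$ be independent with $P(\varphi(i)=j)=A(i,j)$, the missing mass being assigned to a dummy state $\partial$. Call a cycle *open* if $\varphi(i)=j$ for each of its edges $(i,j)$. Distinct open cycles are disjoint.

**Lemma 2.** *A finite family of cycles of total $A$-weight $s>0$ contains more than $s/2$ open cycles with probability at least $1-4/s$. If $s_A(I)=\infty$, infinitely many cycles are open a.s.*

**Proof.** Disjoint cycles are open independently, and distinct intersecting cycles cannot both be open. The number of open cycles in the family thus has mean $s$ and variance at most $s$. Chebyshev's inequality gives the first claim. The second follows by taking finite families with $s\to\infty$. □

### 3.2. Necessary and sufficient conditions

We first show that, when the cycle series diverges, suitable urns create traps. Trapping in Dirichlet environments is a familiar phenomenon (Tournier, 2009). Here the traps must also be deep compared with the probability of reaching them.

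**Lemma 3.** *If $M$ is irreducible and $S(1)=\infty$, there are $\alpha_i>0$ for which the matrix $\Pi$ of the Hoppe RUP is a.s. not positive recurrent.*

**Proof.** The set $I$ is infinite. Label it $0,1,2,\dots$ so that each $k\ge1$ has a parent $k'<k$ with $M(k',k)>0$. This can be done by listing paths from a fixed state to every other state and omitting repetitions. Let $R_k$ be the $\Pi$-weight of the path from $0$ to $k$ determined by the parents. It is a.s. positive and depends only on rows $0,\dots,k-1$.

Set $\varepsilon_0=\alpha_0=1$. Having chosen $\alpha_0,\dots,\alpha_{k-1}$, choose $0<\varepsilon_k\le\varepsilon_{k-1}$ such that $P(R_k<k\varepsilon_k)\le2^{-k}$, and put $\alpha_k=2^{-k}\varepsilon_k$.

Let $\varphi(k)$ be the first draw from urn $k$. The second draw differs from it with probability at most $\alpha_k/(\alpha_k+1)$. Thus $E[1-\Pi(k,\varphi(k))]\le\alpha_k$. By Markov's inequality and the Borel–Cantelli lemma, a.s. for all large $k$,
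$$R_k\ge k\varepsilon_k,\qquad \Pi(k,\varphi(k))\ge1-\varepsilon_k.$$

By Lemma 2 with $A=M$, there are open cycles whose smallest state $k$ is arbitrarily large. The chain started at $0$ reaches $k$ before returning with probability at least $R_k$. It then follows the cycle with probability at least $1-\varepsilon_k$ at each step. Hence $E_0^\Pi\tau_0\ge R_k/\varepsilon_k\ge k$ for arbitrarily large $k$. Since $\Pi$ is irreducible, it is not positive recurrent. □

For geometric recurrence, the successors have to be tilted towards long cycles without changing the mean matrix.

**Lemma 4.** *Let $M$ be irreducible and geometrically recurrent, with $S(r)=\infty$ for all $r>1$. Then some $\Pi\in\mathcal U(M)$, with the same zeros as $M$, is a.s. not geometrically recurrent.*

**Proof.** By Lemma 3 we may assume $S(1)<\infty$. Fix a state $o$ and $r_0\in(1,e^2]$ such that $h(x)=E_x^Mr_0^{\tau_o}$ is finite for all $x$. Put $c=\frac12\log r_0\le1$ and $u(x,y)=r_0h(y)/h(x)$. By first-step analysis,
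$$\sum_{y\ne o}M(x,y)u(x,y)\le1.$$
The product of $u$ along a cycle of length $n$ is $e^{2cn}$.

Fix a finite set $F\ni o$ and $\varepsilon\in(0,1)$. We construct independent rows $\Pi_x$, for $x$ in a finite set $B\subset F^c$, such that with probability at least $1-\varepsilon$ some cycle $C$ in $B$ satisfies
$$\Pi(C)^{1/|C|}\ge(1-\varepsilon)e^{-3\varepsilon}. \tag{6}$$

The time $\sigma$ is at most the second time $n\ge1$ at which $X_n=o$. So the cycles through a given $x$ contribute at most $E_x^Mr_0^\sigma\le h(x)h(o)$ to $S(r_0)$. Consequently the total $M$-weights $s_n$ of the cycles of length $n$ in $F^c$ satisfy $\limsup s_n^{1/n}\ge1$.

For a given $n$, define
$$g(x,y)=\min\Big\{2n,\ \log\frac{1+u(x,y)}2\Big\}>-1,$$
and let $g(C)$ be its sum along $C$. If $|C|=n$, then $cn\le g(C)\le2n^2$. The lower bound follows from $(1+u)/2\ge\sqrt u$ if no edge is truncated, and from $g(C)\ge2n-(n-1)$ otherwise.

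There is therefore an integer $1\le l\le2n/c$ such that the cycles of length $n$ in $F^c$ with $lcn\le g(C)<(l+1)cn$ have total $M$-weight at least $cs_n/(2n)$. With $t=\varepsilon/l$, these cycles satisfy
$$\varepsilon cn\le t\,g(C)\le2\varepsilon n.$$

The matrix $M'(x,y)=M(x,y)e^{tg(x,y)}$ on $F^c$ is substochastic, because $e^{tg}\le1-t+t(1+u)/2$. Our cycles have total $M'$-weight at least $e^{\varepsilon cn}cs_n/(2n)$. Choose $n$ for which this exceeds $4/\varepsilon$. Then choose a finite subfamily of $M'$-weight at least $4/\varepsilon$, and let $B$ be the set of its states.

Draw successors $\varphi(x)$ from $M'$. For $x\in B$, define the random subprobability
$$L_x=\min\{1,e^{-tg(x,\varphi(x))}\}\,\delta_{\varphi(x)},$$
with $L_x=0$ if $\varphi(x)=\partial$. Write $|L_x|$ for its mass. Since $EL_x\le M_x$, there is a probability $\nu_x\ll M_x$ with $M_x-EL_x=(1-E|L_x|)\nu_x$. Set
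$$\Pi_x=(1-\varepsilon)\big(L_x+(1-|L_x|)\nu_x\big)+\varepsilon M_x.$$
These rows are independent, and $\Pi_x$ has mean $M_x$ and the same zeros as $M_x$. By Lemma 2, some cycle $C$ of the subfamily is open with probability at least $1-\varepsilon$. Since $g^+\le g+1$, such a cycle satisfies
$$\Pi(C)\ge(1-\varepsilon)^ne^{-t(g(C)+n)}\ge(1-\varepsilon)^ne^{-3\varepsilon n},$$
which is (6).

Carry out this construction independently for $k=1,2,\dots$, with $\varepsilon=2^{-k}$ and $F=\{o\}\cup B_1\cup\dots\cup B_{k-1}$. Put $\Pi_x=M_x$ at the remaining states. By the Borel–Cantelli lemma, there are a.s. disjoint cycles $C_k$ with $\Pi(C_k)^{1/|C_k|}\to1$. Given any finite $F'$ and $r>1$, one of them avoids $F'$ and has $r^{|C_k|}\Pi(C_k)\ge1$. Repeating that cycle shows that $\sum_nr^nP_x^\Pi(\tau_{F'}>n)=\infty$ for $x\in C_k$. □

We can now state the characterization.

**Proposition 1.** *Let $M$ be an irreducible stochastic matrix on a countable set.*

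*(a) Suppose $S(1)<\infty$, and let $\Pi\in\mathcal U(M)$. Then $\Pi$ is a.s. recurrent if $M$ is recurrent, and a.s. not recurrent otherwise.*

*(b) Every $\Pi\in\mathcal U(M)$ is a.s. positive recurrent if and only if $M$ is positive recurrent and $S(1)<\infty$.*

*(c) Every $\Pi\in\mathcal U(M)$ is a.s. geometrically recurrent if and only if $M$ is geometrically recurrent and $S(r)<\infty$ for some $r>1$.*

*Both equivalences remain true if $\mathcal U(M)$ is restricted to matrices with the same zeros as $M$.*

**Proof.** Necessity in (b) and (c) follows from $M\in\mathcal U(M)$ and Lemmas 3 and 4.

For sufficiency, let $r\ge1$ with $S(r)<\infty$. By (3), there is a.s. a finite $F$ with $s_{r\Pi}(F^c)\le1/2$. Then (5) gives, for all $x$,
$$\sum_{n\ge0}r^nP_x^\Pi(\tau_F>n)\le2\sum_{n\ge0}r^nP_x^\Pi(\sigma>n).$$
The right side does not involve the random set $F$, and its mean is $2\sum_nr^nP_x^M(\sigma>n)$. Recall that $\sigma$ is at most the time of the second visit to a fixed state. So this mean is finite for $r=1$ if $M$ is positive recurrent. If $M$ is geometrically recurrent, it is finite for all $x$ once $r>1$ is close enough to $1$. This proves (b) and (c).

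For (a), let $A$ be a stochastic matrix with $s_A(F^c)\le1/2$ for a finite $F$. By Lemma 1, the chain killed on $F$ visits each state finitely often a.s. Hence, on $\{\tau_F=\infty\}$, the loop erasure of $(X_0,\dots,X_t)$ has any prescribed length $n$ for some $t$; it suffices to follow successive last exits. Lemma 1 gives
$$P_x^A(\tau_F=\infty)\le2P_x^A(\sigma>n),\qquad x\notin F,\ n\ge0.$$
Thus $A$ is recurrent if $P_x^A(\sigma=\infty)=0$ for all $x$. The converse also holds, since a recurrent chain visits a finite set infinitely often.

This criterion applies to $M$, and a.s. to $\Pi$. By (3), $\Pi$ is a.s. recurrent if and only if $M$ is recurrent. Finally, recurrence is a tail event for the rows: in its definition $F$ can be enlarged, and only starting states outside $F$ need to be checked. Kolmogorov's zero–one law completes the proof. □

**Example.** On $I=\{0,1,\dots\}$, let $M(0,1)=1$, and let $M(i,i+1)=b_i=1-M(i,i-1)$ with $0<b_i\le1/3$ for $i\ge1$. Then $M$ is geometrically recurrent, and all cycles of positive weight have length two. If $\sum b_i<\infty$, every $\Pi\in\mathcal U(M)$ is a.s. geometrically recurrent. If $\sum b_i=\infty$, some Hoppe RUP with these color distributions is a.s. not even positive recurrent.

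### 3.3. Dominated color distributions

When the color distributions are dominated by one finite measure, the method gives more, and irreducibility is not needed. Let $\ell^\infty_V$ be the space of functions with finite norm $\sup_x|f(x)|/V(x)$. The passage below from a drift inequality to compactness is standard; see Wu (2004).

**Proposition 2.** *Let $\Pi$ have independent rows with $E\Pi(i,j)\le m(j)$ for all $i,j$, where $m$ is a finite measure on $I$. Fix an $m$-integrable function $f$. Then a.s. $\Pi$ is geometrically recurrent, and there is a finite $V\ge1+|f|$, with $m(V)<\infty$, such that $\Pi$ is compact on $\ell^\infty_V$. Whenever $\Pi$ is also irreducible and aperiodic, (2) holds for $\Pi$ with this $V$, and $\pi(|f|)<\infty$.*

**Proof.** We may take $I=\{0,1,\dots\}$, the finite case being immediate. Let $n_k$ be the least integer $n\ge k$ with $\sum_{j>n}m(j)\le2^{-k}$, and put
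$$w(j)=2+|f(j)|+\#\{k\ge1:n_k<j\}.$$
Then $w(j)\to\infty$ and $m(w)<\infty$. Choose a finite nonempty $F_0$ with $\sum_{j\notin F_0}m(j)w(j)\le1/2$, and set $A(i,j)=\Pi(i,j)w(j)$. Independence of the rows gives
$$E\,s_A(F_0^c)\le\sum_{n\ge1}2^{-n}=1,\qquad E\,U_{A,F_0}(x)\le\sum_{n\ge0}2^{-n}=2.$$

So there is a.s. a finite $F\supset F_0$ with $s_A(F^c)\le1/2$. By (5), $W=W_{A,F}\le2U_{A,F_0}$. Hence $V=wW$ is a.s. finite and $m$-integrable. Since $w\ge2$, we have $\sum_n2^nP_x^\Pi(\tau_F>n)\le W(x)$, which is geometric recurrence.

Splitting off the first step gives $W=1+\Pi(1_{F^c}V)$. With $K=\max_FV$, it follows that
$$\Pi V\le W-1+K\le KW=KV/w.$$
In particular $\Pi V\le V/2$ outside a finite set, which gives the last assertion. For finite $B$, the operator $1_B\Pi$ has finite rank, and $\|\Pi-1_B\Pi\|\le K/\inf_{B^c}w$ on $\ell_V^\infty$. Letting $B\uparrow I$ proves compactness. □

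Proposition 2 covers all Hoppe RUPs with a common color distribution, however the $\alpha_i$ vary.

## 4. Hierarchical RUPs

### 4.1. Known or unknown colors

We say that the rows are exchangeable if the law of the sequence $(\Pi_i)$ is invariant under finite permutations, the columns being kept fixed.

**Proposition 3.** *(a) A random stochastic matrix on a countable set with exchangeable rows is a.s. geometrically recurrent, and a.s. compact on $\ell_V^\infty$ for some random $V\ge1$.*

*(b) For all $\alpha,\gamma>0$, and $q$ discrete or diffuse, the hierarchical Hoppe RUP is a mixture of geometrically ergodic Markov chains. More precisely, the matrix $\Pi$ in (1) a.s. satisfies (2), with $p_0(V)<\infty$.*

*(c) In (b), if $q$ does not have finite support, then a.s. $\Pi$ is not uniformly ergodic. In fact,*
$$\sup_{x\in I}\ \sup_{B\subset I}|\Pi^n(x,B)-\pi(B)|=1\qquad\text{for every }n.$$

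**Proof.** (a) We may assume that $I$ is infinite. By de Finetti's theorem the rows are conditionally i.i.d. Apply Proposition 2 conditionally, with $m$ their common conditional mean.

(b) Apply Proposition 2 given $p_0$, with $m=p_0$. All entries of $\Pi$ are a.s. positive, so $\Pi$ is irreducible and aperiodic.

(c) Here $I$ is a.s. infinite. Given $p_0$, $j$ and $\varepsilon>0$, the events $\{\Pi(i,j)>1-\varepsilon\}$, $i\in I$, are independent and have the same positive probability. So a.s., for every $j$ and every rational $\varepsilon>0$, one of them occurs. Choose $j$ with $\pi(j)<\varepsilon$ and go backwards $n$ times. This gives a state $x$ with $\Pi^n(x,j)-\pi(j)\ge(1-\varepsilon)^n-\varepsilon$. □

Part (a) also applies when the Hoppe urns are replaced by Pitman–Yor urns, or by other urns with conditionally i.i.d. directing measures on a countable set of colors.

The conclusion cannot be obtained by averaging return times. Given $p_0$, for $j\ne x$,
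$$E\big[E_x^\Pi\tau_x\big]\ge p_0(j)\,E\big[(1-\Pi(j,j))^{-1}\big],$$
and the right side is infinite whenever $\alpha(1-p_0(j))\le1$.

### 4.2. The spectrum of the infinite HMM

Let $q$ be diffuse. Label the atoms of $p_0$ by $0,1,\dots$ in stick-breaking order. Their masses are $p(j)=B_j\prod_{l<j}(1-B_l)$, with $B_l$ i.i.d. $\mathrm{Beta}(1,\gamma)$. By the strong law of large numbers,
$$j^{-1}\log p(j)\to-1/\gamma\qquad\text{a.s.} \tag{7}$$
In the remaining proofs we condition on a $p_0$ satisfying (7). We write $a_j=\alpha p(j)$ and $\psi_b(j)=\exp(-e^{bj})$, and we take arbitrary rationals $0<b<1/\gamma<b'$. Note that $\sum_{l\ge j}\psi_b(l)\le K\psi_b(j)$.

**Lemma 5.** *Almost surely:*

*(a) $\max_{i\le j^2}\Pi(i,j)\le\psi_b(j)$ for all large $j$;*

*(b) for each $i$, $\Pi(i,j)\ge\psi_{b'}(j)$ for all large $j$.*

**Proof.** The entry $\Pi(i,j)$ is $\mathrm{Beta}(a_j,\alpha-a_j)$. For large $j$, its density is at most $Ka_jt^{a_j-1}(1-t)^{\alpha/2-1}$. Hence, for $L\ge1$,
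$$P(\Pi(i,j)>e^{-L})\le Ka_jL,\qquad P(\Pi(i,j)<e^{-L})\le Ke^{-a_jL}.$$
By (7), both $\sum_jj^2a_je^{bj}$ and $\sum_j\exp(-a_je^{b'j})$ converge. The Borel–Cantelli lemma gives the result. □

**Proposition 4.** *In (1), let $q$ be diffuse. Almost surely, $\Pi$ is a trace class operator on $L^2(p_0)$ with infinitely many nonzero eigenvalues. List them as $\lambda_1,\lambda_2,\dots$, by decreasing modulus and with algebraic multiplicity, and label the states in stick-breaking order. Then a.s.*
$$\lim_{k\to\infty}\frac1k\log\log\frac1{|\lambda_k|}=\lim_{j\to\infty}\frac1j\log\log\frac1{\pi(j)}=\frac1\gamma.$$

**Proof.** *The stationary distribution.* Let $T_j=\sum_{l\ge j}\pi(l)$. Stationarity gives
$$T_j\le T_{j+1}+\max_{i\le j}\sum_{l\ge j}\Pi(i,l),\qquad \pi(j)\ge\pi(0)\Pi(0,j).$$
By Lemma 5, $\pi(0)\psi_{b'}(j)\le\pi(j)\le K\psi_b(j)$ for large $j$. This proves the second limit.

*The determinant.* For the orthonormal basis $e_j=1_{\{j\}}/\sqrt{p(j)}$ and large $j$, Lemma 5 and (7) give
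$$\|\Pi e_j\|^2\le p(j)^{-1}\Big(\psi_b(j)^2+\sum_{i>j^2}p(i)\Big)\le e^{-bj^2}.$$
So $\sum_j\|\Pi e_j\|<\infty$, and $\Pi$ is trace class. For now, complete the list of eigenvalues with zeros if it is finite. The Fredholm determinant of a trace class operator is an entire function, with expansions (Simon, 2005, Chapter 3)
$$D(z)=\prod_l(1+z\lambda_l)=\sum_{k\ge0}d_kz^k,\qquad d_k=\sum_{|J|=k}\det\Pi_J. \tag{8}$$
Here $\Pi_J$ is the principal submatrix on $J$. Its determinant is unaffected by the diagonal change of basis.

*Upper bound.* Let $j=\max J$. Expand along column $j$, and bound the absolute value of each minor by the product of its row sums, which is at most one. For large $j$ we obtain
$$|\det\Pi_J|\le\sum_{i\le j}\Pi(i,j)\le(j+1)\psi_b(j). \tag{9}$$
Thus $|d_k|\le\sum_{j\ge k-1}2^j(j+1)\psi_b(j)$ for large $k$. As $b<1/\gamma$ is arbitrary, $|d_k|\le\psi_b(k)$ for large $k$.

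Take $R=\exp(e^{bk}/(2k))$. For $l\ge k\ge1/b$ we have $R^l\le\exp(e^{bl}/2)$. Jensen's formula then gives, for large $k$,
$$(R|\lambda_k|)^k\le\prod_l\max\{1,R|\lambda_l|\}\le\sum_l|d_l|R^l\le KR^{k-1}.$$
So $|\lambda_k|\le(K/R)^{1/k}$. Using again that $b$ is arbitrary, $|\lambda_k|\le\psi_b(k)$ for large $k$.

*Lower bound.* For $i\ge1$, put $y_i=\Pi(i,0)+\Pi(i,i)$ and $t_i=\Pi(i,i)/y_i$. By the gamma representation of the rows, the $t_i$ are independent $\mathrm{Beta}(a_i,a_0)$ variables. They are independent of the family formed by the $y_i$ and all the remaining entries.

Condition on this family and on $(t_i)_{i>k}$. Then $d_k$ is a polynomial in $t_1,\dots,t_k$, affine in each variable. Indeed, these variables affect only columns $0,\dots,k$, so by (9) the series for $d_k$ converges uniformly in them. Only $J=\{1,\dots,k\}$ contributes to the coefficient of $t_1\cdots t_k$, which therefore equals $y_1\cdots y_k$.

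The density of $t_i$ is at most $K(a_it^{a_i-1}+(1-t)^{a_0-1})$. Hence, for $1\le i\le k$ and $0<\delta<1$,
$$\sup_vP(|t_i-v|<\delta)\le K\delta^{\bar a_k},\qquad \bar a_k=\min\{1,a_0,\dots,a_k\}=e^{-k/\gamma+o(k)}.$$

We now argue by induction on the variables, as in the Schwartz–Zippel lemma (Schwartz, 1980). Write $d_k=t_kf_1+f_0$, where $f_0,f_1$ do not depend on $t_k$. If $|d_k|<y_1\cdots y_k\delta^k$, then either $|f_1|<y_1\cdots y_k\delta^{k-1}$ or $|t_k+f_0/f_1|<\delta$. Repeating the argument with $f_1$ gives
$$P(|d_k|<y_1\cdots y_k\delta^k)\le Kk\delta^{\bar a_k}.$$
For $\delta=\psi_{b'}(k)$, these bounds are summable in $k$. Also, $y_1\cdots y_k\ge\prod_{i=1}^k\Pi(i,0)\ge e^{-Kk}$ by the strong law. So a.s. $|d_k|\ge e^{-Kk}\psi_{b'}(k)^k$ for large $k$.

By (8), $d_k$ is the $k$th elementary symmetric function of the eigenvalues, and each of its terms contains an index $l\ge k$. The upper bound gives $\sum_l|\lambda_l|^{1/2}<\infty$, whence
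$$|d_k|\le\prod_l(1+|\lambda_l|)\sum_{l\ge k}|\lambda_l|\le K|\lambda_k|^{1/2}.$$
Therefore $\lambda_k\ne0$, and $\log(1/|\lambda_k|)\le Kke^{b'k}$ for large $k$. Letting $b$ and $b'$ tend to $1/\gamma$ proves the first limit. □

### 4.3. A related process: the sticky iHMM

The sticky model of Fox et al. (2011) adds $\kappa>0$ balls of color $i$ to urn $i$. Given $p_0$, its rows are independent, with $\tilde\Pi_i\sim DP(\alpha p_0+\kappa\delta_i)$. The diagonal of its mean matrix is bounded below, so $S(1)=\infty$ and the sufficient conditions of Section 3 fail. We can nevertheless treat it as a time change of the iHMM.

**Proposition 5.** *Let $\alpha,\gamma,\kappa>0$, and let $p_0\sim DP(\gamma q)$ with $q$ diffuse. Almost surely, for every state $x$,*
$$P_x^{\tilde\Pi}(\tau_x>n)=\exp\Big(-\frac n{(\log n)^{1/\alpha+o(1)}}\Big),\qquad n\to\infty.$$
*In particular, $\tilde\Pi$ is a.s. positive recurrent and a.s. not geometrically ergodic.*

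**Proof.** By the gamma representation, $\tilde\Pi_i=\theta_i\delta_i+(1-\theta_i)\Pi_i$, where $\Pi$ is as in (1) and the $\theta_i$ are i.i.d. $\mathrm{Beta}(\kappa,\alpha)$, independent of $\Pi$. Let $H_k=\max_{j\le k}(1-\theta_j)^{-1}$. As $u\downarrow0$, $P(1-\theta_j<u)$ is asymptotic to a positive multiple of $u^\alpha$. The Borel–Cantelli lemma thus gives
$$H_k=k^{1/\alpha+o(1)}\qquad\text{a.s.} \tag{10}$$

For the lower bound, take $k=\lfloor(\log n)/(2b')\rfloor$, and let $j\le k$ attain $H_k$. Then $j\to\infty$ with $n$. For large $n$ we have $j\ne x$, and Lemma 5 gives $\Pi(x,j)\ge e^{-\sqrt n}$. The path that jumps to $j$ and stays there shows that
$$P_x^{\tilde\Pi}(\tau_x>n)\ge(1-\theta_x)\,e^{-\sqrt n}\,(1-1/H_k)^n. \tag{11}$$

For the upper bound, let $(Y_l)$ be a $\Pi$-chain started at $x$, and let $T$ be its return time to $x$. Let $Z_1,Z_2,\dots$ be independent uniform variables on $(0,1)$, independent of $(Y_l)$. At step $t$, let $X$ make the next move of $Y$ if $Z_t\le1-\theta_{X_{t-1}}$, and stay put otherwise. Then $X$ is a $\tilde\Pi$-chain.

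Now take $k=\lceil(\log n)/b\rceil$ and $N=n/(2H_k)$, with $n$ so large that $k\ge x$. We have $\tau_x\le n$ whenever the following three events occur:

- $T\le N$;
- $Y_0,\dots,Y_T\le k$;
- at least $N$ of $Z_1,\dots,Z_n$ are at most $1/H_k$.

By Proposition 3, the first fails with probability at most $K\rho^N$, for some $\rho<1$. By Lemma 5, the second fails with probability at most
$$E_x^\Pi T\cdot\max_{i\le k}\sum_{j>k}\Pi(i,j)\le K\psi_b(k)\le Ke^{-n}.$$
By Chernoff's bound, the third fails with probability at most $e^{-n/(8H_k)}$. Hence $P_x^{\tilde\Pi}(\tau_x>n)\le Ke^{-cn/H_k}$ for some $c>0$.

Together with (10) and (11), this proves the asymptotic formula. The return time thus has a finite mean but no exponential moment. Since $\tilde\Pi$ is irreducible and aperiodic, the last assertion follows. □

## 5. Final remarks

The stationary distribution is an almost surely well defined parameter of the iHMM and of its sticky version. All the properties proved here hold with prior probability one. They therefore also hold under any posterior that is absolutely continuous with respect to the prior. The constants in (2) depend on the realized matrix.

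Parts (b) and (c) of Proposition 1 concern the whole class $\mathcal U(M)$. When the cycle series diverges, a particular prior may still be positive recurrent, as the sticky model shows, and we give no general criterion for an individual prior in that case. The counterexamples for positive recurrence in Lemma 3 are Hoppe RUPs, while those of Lemma 4 use more general urns. Whether Hoppe urns always suffice in Lemma 4 is left open.
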